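\documentclass[journal]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{{\sf KL}}
\newcommand{\op}{\widehat{\bm{\theta}}}
\newcommand{\dfz}{\triangleq}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}

\title{Adaptive Social Learning under Arbitrary Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Social Learning (ASL) lets a network follow a changing hypothesis, but its guarantees begin only after the hypothesis has been constant for a long time. We remove this premise. The state may change {\em arbitrarily}, and an opinion is an error if it was never true during the last $T$ instants. We assume known positive likelihoods, conditionally independent data, and a strongly connected network.
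First, for $H$ hypotheses, we find the exact exponent of the smallest worst-case error probability. It is attained by a decentralized strategy that sends at most two belief vectors per link and per instant. The exponent is positive if, and only if, the joint likelihoods are linearly independent, which can hold for the network while failing for each agent. We also find the exact exponent when at most $S$ changes occur in the window, with $H-1\leq S=o(T)$.
Second, for finite-valued data, suppose that two mixtures of disjoint sets of hypotheses look alike to each agent. Then every strategy that adds up individual scores, including ASL with any step-size and combination matrix, has worst-case error bounded away from zero.
Third, we track a Gaussian location over a suitably large region, with a tolerance far below the noise level. We determine the logarithm of the optimal adaptation time, with a sharp constant given by a Bessel zero. In this regime $N$ identical agents reduce the adaptation time per nat of accuracy to its $N$-th {\em root}, whereas under stationary conditions they only divide it by $N$.
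\end{abstract}

\section{Introduction and Motivation}
\IEEEPARstart{I}{n} social learning, $N$ agents receive private streams of data and consult their neighbors in order to decide which of $H$ hypotheses is true~\cite{Nedic,Lalitha}. Bordignon, Matta, and Sayed~\cite{ASL} observed that the traditional strategies react very slowly when the hypothesis changes. Their ASL strategy discounts old evidence through a step-size $\delta$, and their analysis conveys two messages. The error probability decays exponentially with the adaptation time. Moreover, $N$ identical agents multiply the error exponent by $N$, so that agents and time are interchangeable resources.

Both messages rest on {\em learning cycles}, namely, intervals longer than the adaptation time during which nothing changes. No guarantee is given soon after a change, or when changes come in quick succession. A user who does not know the change times cannot tell when the guarantee is in force.

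The opening experiment of~\cite{ASL} hints at what can happen. There, the traditional strategy passes through a hypothesis that is neither the old one nor the new one. Discounting does not cure this effect. Suppose that a river is {\em low}, {\em medium}, or {\em high}, and that each agent owns a gauge that fires with probability $0.1$, $0.5$, or $0.9$, respectively. Let the level jump at random between low and high. Then about half of all readings are positive. With a small step-size, all ASL agents report ``medium'' nearly all the time, although the level is {\em never} medium.

A lone agent cannot escape this trap, since its data have exactly the law produced by a medium river. Two agents can: their simultaneous readings agree with probability $0.82$ rather than $0.5$. Thus the second agent supplies something that no amount of waiting supplies, and ASL discards it.

This suggests asking for the trade-off between adaptation and learning when there are no learning cycles. We require each opinion to have been true {\em at some instant among the last $T$}. If the state was constant over those instants, this is the requirement of~\cite{ASL}. Otherwise an opinion may be somewhat out of date, but it may not be spurious. Under the assumptions of Sec.~\ref{sec:back}, we establish:
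$i)$ an impossibility result for all additive strategies, for finite-valued data with confounded marginals (Theorem~\ref{th:add});
$ii)$ the optimal error exponent under arbitrary drift, with a decentralized strategy that attains it (Theorem~\ref{th:exp});
$iii)$ the exact identifiability condition (Theorem~\ref{th:id});
$iv)$ the optimal exponent under rare changes (Theorem~\ref{th:rare}); and
$v)$ a sharp law for fine-resolution Gaussian tracking, in which cooperation takes the $N$-th root of the normalized adaptation time (Theorem~\ref{th:track} and Corollary~\ref{cor:root}).

Work following~\cite{ASL} has optimized the combination matrix~\cite{Hu}, allowed the likelihood models to drift as well~\cite{Doubly}, and treated Markov states with rare transitions~\cite{Khammassi}. A converse for all decentralized strategies is known when the state is fixed~\cite{Limit}. All these results concern states that stay constant for long periods.

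On the statistical side, the closest result is due to Mishra, Nussbaum, and Wilde~\cite{MNW}. They show that the multivariate Chernoff divergence is the optimal exponent for excluding one of several i.i.d. laws. We recast learning under drift as the exclusion of one of $H$ overlapping families of non-i.i.d. laws. For {\em two} arbitrarily varying families, error exponents are known~\cite{BHLP,MSW}, and so is the device of reading a test off a saddle point~\cite{GJN}. Our criterion resembles Lamport's notion of a regular register~\cite{Lamport}. Other borrowed tools are credited where they are used.

\section{Background and Problem Formulation}
\label{sec:back}
Let $\Theta=\{1,\ldots,H\}$ with $H\geq2$, and let $\theta_i\in\Theta$ be the state at time $i=1,2,\ldots$ The trajectory $\{\theta_i\}$ is deterministic and unknown. Agent $k$ observes $\bm{\xi}_{k,i}$, where boldface marks random quantities.

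\begin{assumption}[{\bf Data}]
\label{as:data}
Given the trajectory, the observations are independent across agents and time. The density of $\bm{\xi}_{k,i}$, with respect to a $\sigma$-finite measure on a space $\mathcal{X}_k$, is $L_k(\cdot|\theta_i)$. The likelihoods are known and strictly positive.~\hfill$\square$
\end{assumption}

\begin{assumption}[{\bf Network}]
\label{as:net}
The agents form a known, strongly connected directed graph of diameter $D$. Real-valued messages travel one hop per instant.~\hfill$\square$
\end{assumption}

Both assumptions are in force throughout. No moment conditions are needed. We write $\bm{\xi}_i=(\bm{\xi}_{1,i},\ldots,\bm{\xi}_{N,i})$ and denote the joint likelihoods by
\beq
P_\theta(\xi)\dfz\prod_{k=1}^N L_k(\xi_k|\theta).
\eeq
The Kullback-Leibler divergence is denoted by $\KL(\cdot\|\cdot)$, and $\Delta$ is the set of probability vectors on $\Theta$.

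\subsection{Learning under Arbitrary Drift}
A strategy assigns to agent $k$ at time $i$ an opinion $\op_{k,i}$, which is a possibly randomized function of the data collected up to time $i$. Its {\em worst-case error probability} with adaptation time $T$ is
\beq
p(T)\dfz\sup_{k,\; i\geq T,\;\{\theta_j\}}
\P\Big[\op_{k,i}\notin\{\theta_{i-T+1},\ldots,\theta_i\}\Big].
\label{eq:risk}
\eeq
Let $p^\star(T)$ be the infimum of $p(T)$ over all strategies, including centralized ones that see all data without delay. An average over random trajectories cannot exceed the supremum in \eqref{eq:risk}, so we may use random trajectories in lower bounds. We prove these bounds at $i=T$. They hold at any later instant too, because the earlier data, under fixed earlier states, act as independent randomization.

The benchmark is a state that does not change. Let
\beq
g_{ab}(t)\dfz-\log\int P_a^{1-t}P_b^{t},\qquad 0\leq t\leq1.
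\label{eq:gab}
\eeq
This function is concave, vanishes at $t=0$ and $t=1$, and is a sum of contributions from the individual agents. For a constant state, the optimal error exponent is the smallest pairwise Chernoff information~\cite{Leang}:
\beq
C\dfz\min_{a\neq b}\max_{0\leq t\leq 1}g_{ab}(t).
\eeq
It is positive exactly when the $P_\theta$ are distinct, which is the usual global identifiability condition.

\section{Limits of Additive Strategies}
With a left-stochastic combination matrix $A$, the ASL belief obeys~\cite{ASL}, up to a term that does not depend on $\theta$,
\begin{multline}
\log\bm{\mu}_{k,i}(\theta)=\sum_{\ell=1}^N\Big\{(1-\delta)^i[A^i]_{\ell k}\log\mu_{\ell,0}(\theta)\\
+\delta\sum_{m=0}^{i-1}(1-\delta)^m[A^{m+1}]_{\ell k}\log L_\ell(\bm{\xi}_{\ell,i-m}|\theta)\Big\}.
\label{eq:ASL}
\end{multline}
One might hope to fix the river example by changing the weights, the forgetting profile, or the local scores. To cover all such attempts, call a strategy {\em additive} if $\op_{k,i}$ is the smallest maximizer over $\theta$ of
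\beq
\sum_{\ell=1}^N F_\ell(\theta;\bm{\xi}_{\ell,1},\ldots,\bm{\xi}_{\ell,i}).
\label{eq:additive}
\eeq
The real functions $F_\ell$ are arbitrary and may depend on $k$, $i$, and $T$. In particular, each agent may process its own history nonlinearly.

\begin{theorem}[{\bf Failure of additive strategies}]
\label{th:add}
Let the spaces $\mathcal{X}_\ell$ be finite. Suppose that some $\nu,\nu'\in\Delta$ with disjoint supports satisfy
\beq
\sum_\theta\nu_\theta L_\ell(\cdot|\theta)=\sum_\theta\nu'_\theta L_\ell(\cdot|\theta),\quad \ell=1,\ldots,N.
\label{eq:confound}
\eeq
Then there is $c>0$, depending only on the family of likelihoods, such that $p(T)\geq c$ for every $T$ and every additive strategy.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:add}.
\end{IEEEproof}

Condition \eqref{eq:confound} is not exceptional. It holds for identical agents whose alphabet has fewer than $H$ symbols, since their $H$ likelihoods are then linearly dependent. It also holds when the state consists of two bits and each agent senses only one of them: take $\nu$ uniform on $\{00,11\}$ and $\nu'$ uniform on $\{01,10\}$.

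\section{Exclusion Strategy}
Our strategy first pools the evidence belonging to the {\em same} instant. It then applies a nonlinear map, and only afterwards accumulates over time.

\subsection{Pooling Step}
Fix a root, a shortest-path tree directed toward it, and one directed away from it. Consider an agent at distance $m$ from the root in the first tree. At time $j+D-m$ it adds its own log-likelihood vector for instant $j$ to the vectors received from its children, and forwards the sum. The root obtains the total at time $j+D$ and sends it down the second tree.

Hence every agent knows $\{P_\theta(\bm{\xi}_j)\}_{\theta\in\Theta}$ by time $j+2D$. Each link carries at most two vectors per instant. Only likelihood ratios will matter, so these vectors can be sent as normalized beliefs.

\subsection{Exclusion Step}
To assert that $\theta$ was recently true, an agent must rule out every trajectory that avoids $\theta$. We represent all these trajectories by one mixture of the other hypotheses. Let $\mathcal{V}$ be the set of $H\times H$ row-stochastic matrices with zero diagonal. For $V=[v_{\theta\theta'}]\in\mathcal{V}$ and $w\in\Delta$, define
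\beq
R^V_\theta\dfz\sum_{\theta'\neq\theta}v_{\theta\theta'}P_{\theta'},\quad
h(w,V)\dfz-\log\int\prod_{\theta}(R_\theta^V)^{w_\theta}.
\label{eq:h}
\eeq
By H\"older's inequality, $h$ is nonnegative and concave in $w$. It is convex in $V$, because weighted geometric means are concave. It is continuous by dominated convergence. The minimax theorem thus provides a saddle point $(w^\star,V^\star)$, with value
\beq
\Psi\dfz\max_{w\in\Delta}\min_{V\in\mathcal{V}}h(w,V).
\label{eq:Psi}
\eeq
The saddle point is computed offline. Writing $R_\theta=R_\theta^{V^\star}$, the belief of agent $k$ is
\beq
\bm{\mu}_{k,i}(\theta)\propto\prod_{j=i-T+1}^{i-2D}\frac{1}{R_\theta(\bm{\xi}_j)},
\label{eq:strategy}
\eeq
and its opinion is a maximizer of this belief. In words, the agent picks the hypothesis whose {\em absence} explains the data worst. Data older than $T$ instants play no role, so they may be arbitrarily corrupted.

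\section{Worst-Case Analysis}
\subsection{Optimal Error Exponent}
Let $\mathcal{R}_\theta$ be the convex hull of $\{P_{\theta'}:\theta'\neq\theta\}$.

\begin{theorem}[{\bf Error exponent under arbitrary drift}]
\label{th:exp}
For every $T>2D$, strategy \eqref{eq:strategy} satisfies
\beq
p(T)\leq(H-1)\,e^{-(T-2D)\Psi}.
\label{eq:ach}
\eeq
No strategy, centralized or not, has a better exponent:
\beq
\lim_{T\to\infty}-\frac1T\log p^\star(T)=\Psi.
\label{eq:conv}
\eeq
Moreover, with $Q$ ranging over probability densities,
\beq
\Psi=\min_Q\max_{\theta\in\Theta}\inf_{R\in\mathcal{R}_\theta}\KL(Q\|R).
\label{eq:inradius}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exp}.
\end{IEEEproof}

When $\Psi>0$, the least adaptation time that yields error probability $p$ is therefore asymptotic to $\Psi^{-1}\log(1/p)$ as $p\to0$. Formula \eqref{eq:inradius} has a geometric reading. Regard the $P_\theta$ as the vertices of a simplex, whose facets are the sets $\mathcal{R}_\theta$. Stationary learning is governed by the {\em shortest edge} of this simplex. Learning under arbitrary drift is governed by its {\em inradius}. A simplex can have long edges and still be flat.

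\subsection{Identifiability}
\begin{theorem}[{\bf Identifiability under arbitrary drift}]
\label{th:id}
If $P_1,\ldots,P_H$ are linearly independent, then $\Psi>0$. Otherwise $p^\star(T)\geq1/2$ for every $T$. Linear independence holds if each pair of hypotheses has distinct likelihoods at no fewer than $H-1$ agents. For identical agents with binary data and $H$ distinct likelihoods, it holds if, and only if, $N\geq H-1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:id}.
\end{IEEEproof}

Linear independence is also the classic condition for identifying finite mixtures~\cite{Yakowitz}. In the present problem it creates a critical network size. Fewer than $H-1$ identical binary sensors cannot learn, however long they wait. With $H-1$ or more, strategy \eqref{eq:strategy} learns exponentially fast, while Theorem~\ref{th:add} shows that additive strategies still fail.

\subsection{Rare Changes}
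Let $p^\star_S(T)$ be defined like $p^\star(T)$, with the supremum restricted to trajectories that change at most $S$ times within the window. Define
\beq
\Psi_0\dfz\max_{w\in\Delta}\min_{a\neq b}g_{ab}(w_a).
\label{eq:Psi0}
\eeq

\begin{theorem}[{\bf Error exponent under rare changes}]
\label{th:rare}
If $H-1\leq S=o(T)$, then
\beq
\lim_{T\to\infty}-\frac1T\log p^\star_S(T)=\Psi_0.
\eeq
For every $S=o(T)$, a decentralized strategy based on the pooling step has exponent at least $\Psi_0$. Furthermore,
\beq
\frac{C}{H}\leq\Psi_0\leq C,\qquad \Psi_0-2\log H\leq\Psi\leq\Psi_0.
\label{eq:compare}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rare}.
\end{IEEEproof}

Thus $H-1$ changes already do as much harm as any sublinear number of them. In this regime global identifiability suffices, and spurious opinions can be suppressed at the cost of at most a factor $H$ in the exponent. For identical agents, $\Psi_0$ is proportional to $N$, in line with the law found in~\cite{ASL}. By \eqref{eq:compare}, the same is approximately true of $\Psi$ when one instant of network data is already highly informative. The next section shows how different the picture is when it is not.

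\section{Tracking Analysis}
Let the state be a location in $\R^d$, and let
\beq
\bm{\xi}_{k,i}=B_k\theta_i+\bm{n}_{k,i},\qquad \sum_{k=1}^NB_k^\top B_k=s^{-2}I,
\label{eq:gauss}
\eeq
where the $\bm{n}_{k,i}$ are independent standard Gaussian vectors. An individual agent may see only a projection of the state. The second condition says that distances are measured, up to scale, in the Fisher metric of the network. The statistic
\beq
\bm{y}_i\dfz s^2\sum_{k=1}^NB_k^\top\bm{\xi}_{k,i}
\eeq
is sufficient, and is Gaussian with mean $\theta_i$ and covariance $s^2I$. Being a sum over agents, it can be delivered by the pooling step. We consider two problems.
\begin{itemize}
\item {\em Continuous problem.} Here $\Theta=\{\theta\in\R^d:|\theta|\leq r\}$. An opinion in $\R^d$ is an error if it is farther than $\eta$ from each of the last $T$ states.
\item {\em Finite problem.} Here $d=1$ and $\Theta=\eta\Z\cap[-r,r]$. Errors are defined by \eqref{eq:risk}.
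\end{itemize}
In both problems the trajectory in $\Theta$ is unrestricted. Let $T^\star(p)$ be the least $T$ for which some strategy has worst-case error at most $p$. Let $\zeta_d$ be the first positive zero of the Bessel function $J_{d/2-1}$, so that $\zeta_1=\pi/2$, $\zeta_2\approx2.405$, and $\zeta_3=\pi$.

\begin{theorem}[{\bf Optimal adaptation time in Gaussian tracking}]
\label{th:track}
Fix $d$, and consider either problem in a regime where
\beq
\frac{s}{\eta}\to\infty,\qquad\frac{r\eta}{s^2}\to\infty,\qquad\frac{\eta^2}{s^2}\log\frac r\eta\to0.
\label{eq:regime}
\eeq
Then, uniformly over $0<p\leq(\eta/r)^{d+1}$,
\beq
T^\star(p)=\exp\left\{\big(4\zeta_d^2+o(1)\big)\frac{s^2}{\eta^2}\right\}\log\frac1p.
\label{eq:law}
\eeq
A decentralized strategy achieves error $p$ with an adaptation time of this form plus $2D$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

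Condition \eqref{eq:regime} allows a wide range of region sizes, for instance $r/\eta=(s/\eta)^\kappa$ with any fixed $\kappa>2$. For identical agents with noise level $\sigma$, we have $B_k=I/\sigma$ and $s^2=\sigma^2/N$. Substituting in \eqref{eq:law} gives the following law.

\begin{corollary}[{\bf The $N$-th root law}]
\label{cor:root}
Let $T_N^\star(p)$ refer to $N$ identical agents with noise level $\sigma$. Fix $N$ and $d$, let \eqref{eq:regime} hold with $\sigma$ in place of $s$, and let $0<p\leq(\eta/r)^{d+1}$. Then
\beq
\frac{T^\star_N(p)}{\log(1/p)}=\left(\frac{T^\star_1(p)}{\log(1/p)}\right)^{\frac{1+o(1)}{N}}.
\eeq
\end{corollary}

In the finite problem, Theorems~\ref{th:exp} and~\ref{th:track} give the contrast
\beq
C=\frac{N\eta^2}{8\sigma^2},\qquad
\Psi=\exp\left\{-\big(\pi^2+o(1)\big)\frac{\sigma^2}{N\eta^2}\right\}.
\eeq
Let us comment on the origin of this behavior.

{\em -- Agents versus time.} A moving target can avoid a ball of radius $\eta$ in a way that is almost invisible at spatial frequencies below $2\zeta_d/\eta$. The noise attenuates frequency $\omega$ by $e^{-s^2|\omega|^2/2}$. Simultaneous observations reduce $s^2$, and hence act inside this exponent. Successive observations only help to measure the attenuated signal.

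{\em -- The strategy.} The upper bound is attained by the discounting rule of ASL, applied after pooling and to different scores:
\beq
\bm{\lambda}_i(z)=(1-\delta)\bm{\lambda}_{i-1}(z)+\delta\,g(\bm{y}_{i-2D}-z).
\label{eq:trackrec}
\eeq
Here $z$ ranges over a finite grid, $g$ is a bounded oscillating kernel, and the opinion is a maximizer of $\bm{\lambda}_i$.

{\em -- The constant.} Exponential sample sizes are familiar from Gaussian deconvolution~\cite{Fan}. The threshold $2\zeta_d$ is the value of Logan's extremal problem for bandlimited functions, whose multidimensional solution is due to Yudin and Gorbachev; see~\cite{GIT}. We use a function of Yudin's type to build $g$, and the quadrature formula behind that solution to build the worst trajectories.

\section{Illustrative Example}
We return to the river, with uniform initial beliefs. By \eqref{eq:ASL}, the ASL opinion depends only on a weighted frequency $\bm{f}$ of positive readings. Comparing the three likelihoods shows that the opinion is ``medium'' whenever $|\bm{f}-1/2|<0.23$.

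Let the level be low or high according to independent fair coins. Then $\bm{f}$ is a weighted average of independent $[0,1]$-valued variables with mean $1/2$, one for each instant. The sum of the squared weights tends to $\delta/(2-\delta)$. Hoeffding's inequality yields, for every $N$, $A$, and $k$,
\beq
\liminf_{i\to\infty}\P\big[\op_{k,i}=\textnormal{medium}\big]\geq1-2e^{-0.1/\delta}.
\eeq
Reducing the step-size, which improves stationary learning, makes this error almost certain.

For the same model, numerical evaluation gives $C\approx0.112N$ and $\Psi_0\approx0.097N$. Under arbitrary drift we have $\Psi=0$ for $N=1$ and $\Psi\approx0.054$ for $N=2$. Two agents running \eqref{eq:strategy} are thus exponentially reliable on every trajectory. By Theorem~\ref{th:add}, no additive strategy has this property, for any fixed number of agents.

\section{Concluding Remarks}
We characterized the trade-off between adaptation and learning without assuming learning cycles. The exponential law survives exactly when the joint likelihoods are linearly independent. Attaining it can require combining simultaneous observations before accumulating them over time. Agents and time are then no longer interchangeable, and in fine-resolution Gaussian tracking the difference is exponential.

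Our results assume known likelihoods, conditional independence, and real-valued messages. The $N$-th root law is proved only for Gaussian data and unrestricted motion. We have not determined the corresponding law under a speed limit, nor the exact exponent for $1\leq S<H-1$ changes.

\appendices

\section{}
\label{app:add}
The next lemma is a reverse hypercontractive inequality~\cite{MOS}. We prove it by the entropy and coupling method; compare~\cite{LCCV}.

\begin{lemma}[{\bf Probability of product sets}]
\label{lem:prod}
Let $P$ be a mass function on the finite set $\prod_\ell\mathcal{X}_\ell$, with marginals $m_\ell$ and with $P\geq\gamma>0$ everywhere. Put $\kappa=2N/\gamma^3$. For all $T$ and all nonempty sets $\mathcal{A}_\ell\subseteq\mathcal{X}_\ell^T$,
\beq
P^{\otimes T}(\mathcal{A}_1\times\cdots\times\mathcal{A}_N)\geq\prod_{\ell=1}^N m_\ell^{\otimes T}(\mathcal{A}_\ell)^{\kappa}.
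\eeq
\end{lemma}
\begin{IEEEproof}
We first show that any mass functions $q_1,\ldots,q_N$ have a coupling $q$ such that
\beq
\KL(q\|P)\leq\kappa\sum_\ell\KL(q_\ell\|m_\ell).
\label{eq:couple}
\eeq
Let $t=\sum_\ell\|q_\ell-m_\ell\|_1$. The Pinsker and Cauchy-Schwarz inequalities give $t^2\leq2N\sum_\ell\KL(q_\ell\|m_\ell)$. If $t>\gamma$, every coupling satisfies $\KL(q\|P)\leq\log(1/\gamma)\leq t^2/\gamma^3$. If $t\leq\gamma$, take
\beq
q(\xi)=P(\xi)+\sum_\ell\big(q_\ell(\xi_\ell)-m_\ell(\xi_\ell)\big)\prod_{k\neq\ell}m_k(\xi_k).
\eeq
This function has marginals $q_\ell$, and it is nonnegative because $\|q-P\|_1\leq t\leq\gamma$. Also, $\KL(q\|P)\leq\sum_\xi(q-P)^2/P\leq t^2/\gamma$. This proves \eqref{eq:couple}.

Now let $Q_\ell$ be $m_\ell^{\otimes T}$ conditioned on $\mathcal{A}_\ell$. Build a joint law $Q$ one instant at a time. Given the past, take for each $\ell$ the law under $Q_\ell$ of the next symbol given the past of coordinate $\ell$, and couple these $N$ laws by \eqref{eq:couple}. The $\ell$-th coordinate sequence then has law $Q_\ell$, so $Q$ is supported on $\mathcal{A}=\prod_\ell\mathcal{A}_\ell$. Data processing and the chain rule give
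\beq
\log\frac1{P^{\otimes T}(\mathcal{A})}\leq\KL(Q\|P^{\otimes T})\leq\kappa\sum_\ell\KL(Q_\ell\|m_\ell^{\otimes T}).
\eeq
The $\ell$-th divergence on the right equals $-\log m_\ell^{\otimes T}(\mathcal{A}_\ell)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:add}]
Fix an agent, take $i=T$, and let $m_\ell$ be the common value in \eqref{eq:confound}. We construct a large product set on which the opinion is constant.

Start from $\mathcal{A}_\ell=\mathcal{X}_\ell^T$ and process the pairs $\theta>\theta'$ one at a time. Let $u_\ell=F_\ell(\theta;\cdot)-F_\ell(\theta';\cdot)$, and let $c_\ell$ be a median of $u_\ell$ under $m_\ell^{\otimes T}$ conditioned on the current $\mathcal{A}_\ell$. If $\sum_\ell c_\ell>0$, intersect each $\mathcal{A}_\ell$ with $\{u_\ell\geq c_\ell\}$. Otherwise intersect each with $\{u_\ell\leq c_\ell\}$. Each set retains at least half of its mass, and the indicator of $\sum_\ell u_\ell>0$ becomes constant on the product.

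These indicators, taken over all pairs, determine the smallest maximizer of \eqref{eq:additive}. So the opinion equals a fixed $\theta^\circ$ on the final product set, and $m_\ell^{\otimes T}(\mathcal{A}_\ell)\geq2^{-H(H-1)/2}$ for all $\ell$.

One of $\nu,\nu'$, say $\nu$, gives no mass to $\theta^\circ$. Draw the states independently from $\nu$. The data are then i.i.d. over time with law $P=\sum_\theta\nu_\theta P_\theta$, whose marginals are the $m_\ell$, and the opinion $\theta^\circ$ is an error. Lemma~\ref{lem:prod} with $\gamma=\min_{\theta,\xi}P_\theta(\xi)$ gives $p(T)\geq2^{-\kappa NH(H-1)/2}$.
\end{IEEEproof}

\section{}
\label{app:exp}
We begin with a lemma that serves two converses. When there is a single segment, it is the converse for exclusion proved in~\cite{MNW}.

\begin{lemma}[{\bf Lower bound for exclusion}]
\label{lem:excl}
Let $c$ range over a finite set, let the weights $\beta_c>0$ sum to one, and let $R_{c,\theta}$ be strictly positive densities.

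{\bf 1.} Put $h_c(w)=-\log\int\prod_\theta R_{c,\theta}^{w_\theta}$. Let $w^\circ$ maximize $\sum_c\beta_ch_c(w)$ over $\Delta$, with maximum $E$, and let $Q_c=e^{h_c(w^\circ)}\prod_\theta R_{c,\theta}^{w^\circ_\theta}$. Then
\beq
\sum_c\beta_c\KL(Q_c\|R_{c,\theta})\leq E\quad\textnormal{for all }\theta.
\label{eq:center}
\eeq

{\bf 2.} Suppose that \eqref{eq:center} holds for some densities $Q_c$ and some $E<\infty$. Split $\{1,\ldots,T\}$ into segments of lengths $\beta_cT+O(1)$. Under $\P^{(\theta)}$, let the data be independent over time, with density $R_{c,\theta}$ on segment $c$. For every $\epsilon>0$ and all large $T$, every opinion $\op$ satisfies
\beq
\max_\theta\P^{(\theta)}[\op=\theta]\geq\frac{e^{-T(E+\epsilon)}}{2H}.
\label{eq:exclbound}
\eeq
\end{lemma}
\begin{IEEEproof}
{\bf Part 1.} Let $w^t$ be obtained by moving $w^\circ$ a fraction $t$ of the way toward the vertex $\theta$ of $\Delta$. With $u=R_{c,\theta}/\prod_{\theta'}R_{c,\theta'}^{w^\circ_{\theta'}}$, we have
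\beq
h_c(w^t)-h_c(w^\circ)=-\log\E_{Q_c}[u^t].
\label{eq:increment}
\eeq
The function $u$ is $Q_c$-integrable, so $\E_{Q_c}[u^t]\to1$ as $t\downarrow0$. Moreover, $(u^t-1)/t$ is at most $u-1$ and decreases to $\log u$. By monotone convergence, \eqref{eq:increment} divided by $t$ tends to
\beq
-\E_{Q_c}[\log u]=\KL(Q_c\|R_{c,\theta})-h_c(w^\circ)\in(-\infty,\infty].
\eeq
The $\beta$-average of these limits is nonpositive, since $w^\circ$ is a maximizer. This is \eqref{eq:center}.

{\bf Part 2.} Let $\mathbb{Q}$ be the product law with density $Q_c$ on segment $c$. All divergences in \eqref{eq:center} are finite. By the law of large numbers, for large $T$ and every $\theta$, the event $\log(d\mathbb{Q}/d\P^{(\theta)})\leq T(E+\epsilon)$ has $\mathbb{Q}$-probability at least $1-1/(2H)$. Some $\theta$ satisfies $\mathbb{Q}[\op=\theta]\geq1/H$. Changing measure on the intersection of these two events gives \eqref{eq:exclbound}.
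\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exp}]
Define the density $Q^\star=e^{\Psi}\prod_\theta R_\theta^{w_\theta^\star}$.

{\em Achievability.} Since \eqref{eq:ach} is trivial for $\Psi=0$, let $\Psi>0$. Then every $w^\star_\theta$ is positive. Indeed, if $w_\theta^\star=0$, a matrix $V$ whose other rows put all their mass on $\theta$ gives $h(w^\star,V)=0$, a contradiction.

Fix $\theta'\neq\theta$ and let $u=P_{\theta'}/R_\theta$. Replacing $R_\theta$ by $(1-t)R_\theta+tP_{\theta'}$ corresponds to another matrix in $\mathcal{V}$, and so cannot decrease $h(w^\star,\cdot)$. Hence
\beq
\E_{Q^\star}\left[\frac{(1-t+tu)^{w^\star_\theta}-1}{t}\right]\leq0,\qquad0<t\leq1.
\eeq
By concavity in $t$, the integrand is at least $u^{w^\star_\theta}-1\geq-1$. It tends to $w^\star_\theta(u-1)$ as $t\downarrow0$. Fatou's lemma gives $\E_{Q^\star}[u]\leq1$, that is,
\beq
\int P_{\theta'}\frac{Q^\star}{R_\theta}\leq1\quad\textnormal{for all }\theta'\neq\theta.
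\label{eq:evalue}
\eeq
Let $n=T-2D$ and $\bm{Z}_\theta=\prod_jQ^\star(\bm{\xi}_j)/R_\theta(\bm{\xi}_j)$, with $j$ ranging over the $n$ instants in \eqref{eq:strategy}. By the definition of $Q^\star$, every realization satisfies
\beq
\prod_\theta\bm{Z}_\theta^{w_\theta^\star}=e^{n\Psi}.
\eeq
The opinion maximizes $\bm{Z}_\theta$, so it can equal $\theta$ only if $\bm{Z}_\theta\geq e^{n\Psi}$. If $\theta$ is absent from the window, then \eqref{eq:evalue} and independence give $\E[\bm{Z}_\theta]\leq1$. By Markov's inequality, $\theta$ is then chosen with probability at most $e^{-n\Psi}$. At most $H-1$ hypotheses are absent, and \eqref{eq:ach} follows.

{\em Converse.} For each $\theta$, draw the states independently from row $\theta$ of $V^\star$. The data are then i.i.d. with density $R_\theta$, and the opinion $\theta$ is an error. Since $w^\star$ maximizes $h(\cdot,V^\star)$, Lemma~\ref{lem:excl} applies with one segment and $E=\Psi$. Together with \eqref{eq:ach}, this proves \eqref{eq:conv}.

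{\em Formula \eqref{eq:inradius}.} By \eqref{eq:center}, $\KL(Q^\star\|R_\theta)\leq\Psi$ for all $\theta$. Conversely, for any density $Q$ and any $V\in\mathcal{V}$, Jensen's inequality gives
\beq
\sum_\theta w^\star_\theta\KL(Q\|R^V_\theta)\geq h(w^\star,V)\geq\Psi.
\eeq
The rows of $V$ can be chosen separately, so $\max_\theta\inf_{R\in\mathcal{R}_\theta}\KL(Q\|R)\geq\Psi$.
\end{IEEEproof}

\section{}
\label{app:id}
\begin{IEEEproof}[Proof of Theorem~\ref{th:id}]
If $\Psi=0$, then \eqref{eq:center} gives $R_\theta=Q^\star$ almost everywhere, for all $\theta$. Under linear independence, all rows of $V^\star$ would then coincide. Since the diagonal is zero, they would all vanish, which is impossible. Hence linear independence implies $\Psi>0$.

Suppose instead that $\sum_\theta c_\theta P_\theta=0$ with $c\neq0$. Integration gives $\sum_\theta c_\theta=0$. Normalizing the positive and negative parts of $c$ yields $\nu,\nu'\in\Delta$ with disjoint supports and equal mixtures. States drawn independently from $\nu$ or from $\nu'$ produce the same law for the opinion. The opinion misses one of the two supports with probability at least $1/2$, so $p^\star(T)\geq1/2$.

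Assume next that each pair is distinguished by at least $H-1$ agents, and fix $\theta$. We can greedily assign distinct agents $k(a)$ to the hypotheses $a\neq\theta$, together with sets $\mathcal{A}_a$ such that $L_{k(a)}(\mathcal{A}_a|a)\neq L_{k(a)}(\mathcal{A}_a|\theta)$. The bounded function
\beq
\prod_{a\neq\theta}\Big(\mathbb{I}\{\xi_{k(a)}\in\mathcal{A}_a\}-L_{k(a)}(\mathcal{A}_a|a)\Big)
\eeq
has nonzero mean under $P_\theta$ and zero mean under every other $P_a$. This proves linear independence.

Finally, for identical binary agents each $P_\theta$ depends only on the number of ones. These functions span a space of dimension at most $N+1$, so independence requires $H\leq N+1$.
\end{IEEEproof}

\section{}
\label{app:rare}
\begin{IEEEproof}[Proof of Theorem~\ref{th:rare}]
We identify a map $\varphi:\Theta\to\Theta$ without fixed points with the matrix in $\mathcal{V}$ for which $R^V_\theta=P_{\varphi(\theta)}$. For $a\neq b$, let $\varphi_{ab}$ send $a$ to $b$ and every other hypothesis to $a$. Then $h(w,\varphi_{ab})=g_{ab}(w_a)$. Let $(w^\circ,\beta)$ be a saddle point of $\sum_{a\neq b}\beta_{ab}g_{ab}(w_a)$, where $w\in\Delta$ maximizes and the probability vector $\beta$ minimizes. Its value is $\Psi_0$. We have $g_{ab}(w^\circ_a)\geq\Psi_0$ for all pairs, with equality when $\beta_{ab}>0$.

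{\em Comparison of exponents.} The bounds $\Psi\leq\Psi_0\leq C$ follow from the definitions. A nonnegative concave function on $[0,1]$ takes at $1/H$ at least a fraction $1/H$ of its maximum. So uniform weights give $\Psi_0\geq C/H$.

At a given $\xi$, let $a$ and $b$ index the largest and second largest of the values $P_\theta(\xi)$. Then $R^V_\theta(\xi)\leq P_{\varphi_{ab}(\theta)}(\xi)$ for all $\theta$ and $V$. Summing over the possible pairs and integrating, we obtain
\beq
e^{-h(w^\circ,V)}\leq\sum_{a\neq b}e^{-g_{ab}(w_a^\circ)}\leq H^2e^{-\Psi_0}.
\label{eq:toptwo}
\eeq
This completes the proof of \eqref{eq:compare}.

Now apply \eqref{eq:toptwo} to the product densities $P_\theta^{\otimes m}$, with $V$ given by a map $\varphi$. Both $h(w^\circ,\varphi)$ and the functions $g_{ab}$ get multiplied by $m$. Letting $m\to\infty$ gives
\beq
h(w^\circ,\varphi)\geq\Psi_0\quad\textnormal{for all $\varphi$ without fixed points}.
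\label{eq:allmaps}
\eeq

{\em Achievability.} Consider the $n=T-2D$ instants in \eqref{eq:strategy}. The number $K$ of paths on these instants with at most $S$ changes is at most $\sum_{m\leq S}\binom nmH^{m+1}=e^{o(T)}$. Let $M_\theta$ be the largest likelihood among such paths that avoid $\theta$. Each agent can compute these values, up to a common factor, from the pooling step. It chooses a {\em minimizer} of $M_\theta$.

When an error occurs, the true path avoids the opinion. Its likelihood is then at most $\min_\theta M_\theta\leq\prod_\theta M_\theta^{w^\circ_\theta}$. The error probability is thus at most $\int\prod_\theta M_\theta^{w^\circ_\theta}$. Bound the integrand by a sum over all choices of $H$ paths, with the $\theta$-th path avoiding $\theta$. At each instant $j$, such a choice defines a map $\varphi_j$ without fixed points, and its integral is $\prod_je^{-h(w^\circ,\varphi_j)}$. By \eqref{eq:allmaps}, the error probability is at most $K^He^{-n\Psi_0}$.

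{\em Converse.} Apply part 1 of Lemma~\ref{lem:excl} to the pairs $c=(a,b)$ with $\beta_c>0$, taking $R_{c,\theta}=P_{\varphi_c(\theta)}$. It shows that the vectors $x_c\in\R^H$ with entries $x_c(\theta)=\KL(Q_c\|R_{c,\theta})$ are finite, and that $\sum_c\beta_cx_c(\theta)\leq\Psi_0$ for all $\theta$. These vectors lie in one hyperplane, since
\beq
\sum_\theta w^\circ_\theta x_c(\theta)=h(w^\circ,\varphi_c)=\Psi_0.
\eeq
By Carath\'eodory's theorem, $\sum_c\beta_cx_c$ is a convex combination of at most $H$ of them. Apply part 2 of the lemma with these new weights. The law $\P^{(\theta)}$ is generated by the trajectory that equals $\varphi_c(\theta)$ on segment $c$. This trajectory avoids $\theta$ and changes at most $H-1$ times. Hence $p_S^\star(T)\geq e^{-T(\Psi_0+\epsilon)}/(2H)$ for every $\epsilon>0$ and all large $T$.
\end{IEEEproof}

\section{}
\label{app:track}
We rescale so that $\eta=1$. Then \eqref{eq:regime} says that $s\to\infty$, $r/s^2\to\infty$, and $\log r=o(s^2)$. We write $\widehat f(\omega)=\int f(x)e^{-\mathrm{i}\,\omega\cdot x}dx$, and denote by $\gamma_\tau$ the centered Gaussian density with covariance $\tau^2I$. A Schwartz function is called $\Omega$-bandlimited if its transform vanishes for $|\omega|>\Omega$.

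\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:track}]
{\em The kernel.} Fix $\Omega\in(2\zeta_d,4\zeta_d)$. The first Dirichlet eigenvalue of a ball of radius $\Omega/2$ is $(2\zeta_d/\Omega)^2<1$, and its eigenfunction is radial. Hence there is a smooth real radial function $u$, compactly supported in that ball, with $\int|\nabla u|^2<\int u^2$. Set
\beq
f(x)=c_0\,(1-|x|^2)\,\widehat u(x)^2,\qquad c_0>0.
\eeq
This function is real, even, and $\Omega$-bandlimited. It is nonpositive for $|x|\geq1$, and $\int f>0$ by Plancherel's identity.

Fix a grid spacing $b<2\pi/\Omega$, taking $b=1$ in the finite problem. Poisson summation gives $\sum_{z\in b\Z^d}f(\theta-z)=b^{-d}\int f$ for every $\theta$. Choose $c_0$ so that this sum is one. Let $\mathcal{Z}=\{z\in b\Z^d:|z|\leq r+1\}$ in the continuous problem, and $\mathcal{Z}=\Theta$ in the finite one. The omitted terms are nonpositive, so
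\beq
\sum_{z\in\mathcal{Z}}f(\theta-z)\geq1\quad\textnormal{for all }\theta\in\Theta.
\label{eq:partition}
\eeq
Put $K=|\mathcal{Z}|=O(r^d)$, and define $g$ by $\widehat g(\omega)=\widehat f(\omega)e^{s^2|\omega|^2/2}$. Then
\beq
\E[g(\bm{y}_j-z)]=f(\theta_j-z),\quad|g|\leq M\dfz c_1e^{\Omega^2s^2/2},
\eeq
where $c_1\geq1$ depends only on $f$.

{\em The error probability.} Run \eqref{eq:trackrec} on $\mathcal{Z}$, starting from $\bm{\lambda}_{2D}=0$, so that $|\bm{\lambda}_i(z)|\leq M$ at all times. Choose
\beq
\frac1\delta=32K^2M^2\log\frac Kp,\qquad n=\left\lceil\frac{\log(8KM)}{\delta}\right\rceil,
\eeq
and $T=n+2D$. Then $(1-\delta)^n\leq1/(8KM)$. Fix $i\geq T$ and a trajectory. With $a_m=\delta(1-\delta)^m$, let
\beq
\bm{U}(z)=\sum_{m=0}^{n-1}a_m\,g(\bm{y}_{i-2D-m}-z).
\eeq
This sum involves only instants in the window, and $|\bm{\lambda}_i(z)-\bm{U}(z)|\leq1/(8K)$. Since $\sum_{m<n}a_m\geq7/8$, Eq. \eqref{eq:partition} provides a point $z_0\in\mathcal{Z}$ with $\E[\bm{U}(z_0)]\geq7/(8K)$.

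If the opinion $z$ would be an error, then $\E[\bm{U}(z)]\leq0$. Such a point can be chosen only if $\bm{U}(z_0)-\bm{U}(z)\leq1/(4K)$, which is more than $1/(2K)$ below the mean of this difference. The difference is a sum of independent terms with ranges of length at most $4Ma_m$, and $\sum_ma_m^2\leq\delta$. By Hoeffding's inequality, $z$ is chosen with probability at most
\beq
\exp\left\{-\frac{1}{32K^2M^2\delta}\right\}=\frac pK.
\eeq
The total error probability is therefore at most $p$. For large $r$ we have $K\leq r^{d+1}\leq1/p$, and $\log K=o(s^2)$. Hence $n\leq e^{(\Omega^2+o(1))s^2}\log(1/p)$, uniformly in $p$. Letting $\Omega\downarrow2\zeta_d$ proves the upper bound.
\end{IEEEproof}

The lower bound uses the following known formula, stated in~\cite[Lemma~2.1]{GIT} with references to its origins.

\begin{property}[{\bf Bessel quadrature}]
\label{prop:quad}
Let $\alpha\geq-1/2$ and $\Omega>0$, and let $q_1<q_2<\cdots$ be the positive zeros of $J_\alpha$. There are weights $c_m>0$ such that
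\beq
\int_0^\infty F(t)\,t^{2\alpha+1}dt=\sum_{m\geq1}c_mF(2q_m/\Omega)
\eeq
for every even entire function $F$ of exponential type at most $\Omega$ for which the integral converges absolutely.~\hfill$\square$
\end{property}

\begin{lemma}[{\bf An almost invisible hole}]
\label{lem:hole}
For each $\Omega>0$ there is a positive measure $\pi_\Omega$ on $\R^d$, supported in $\{|x|\geq2\zeta_d/\Omega\}$, such that for every $\Omega'\in(0,\Omega)$ and all large $\tau$,
\beq
\sup_x|(\gamma_\tau*\pi_\Omega)(x)-1|\leq e^{-\Omega'^2\tau^2/2}.
\label{eq:flat}
\eeq
When $d=1$ and $\Omega=2\zeta_1$, the measure is supported on the odd integers.
\end{lemma}
\begin{IEEEproof}
The spherical mean of an $\Omega$-bandlimited function is an even entire function of the radius, of exponential type at most $\Omega$. Apply Property~\ref{prop:quad} with $\alpha=d/2-1$ in polar coordinates. We obtain a positive measure $\pi_\Omega$, uniform on each sphere of radius $2q_m/\Omega$, such that
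\beq
\int f\,d\pi_\Omega=\int f\,dx
\label{eq:exact}
\eeq
for all nonnegative $\Omega$-bandlimited $f$. For $d=1$ we have $q_m=(2m-1)\zeta_1$, which gives the last claim.

Choose such an $f$ that is at least one on the unit ball, and apply \eqref{eq:exact} to its translates. This shows that unit balls have uniformly bounded $\pi_\Omega$-measure. Consequently,
\beq
\sup_x\int(1+|x-\theta|^2)^{-d}\,\pi_\Omega(d\theta)<\infty.
\label{eq:tempered}
\eeq
All Schwartz functions are therefore $\pi_\Omega$-integrable, and \eqref{eq:exact} holds without the sign restriction.

Fix $\Omega'<\Omega''<\Omega$ and a smooth radial cutoff $\chi$, equal to one for $|\omega|\leq\Omega''$ and to zero for $|\omega|\geq\Omega$. Write $\gamma_\tau=f_1+f_2$ with $\widehat f_1=\chi\widehat\gamma_\tau$. By \eqref{eq:exact}, $f_1*\pi_\Omega$ is identically one. The transform $\widehat f_2=(1-\chi)e^{-\tau^2|\omega|^2/2}$ vanishes for $|\omega|\leq\Omega''$. Fourier inversion gives, for $\tau\geq1$,
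\begin{align}
(1+|x|^2)^d|f_2(x)|&\leq\big\|(1-\nabla^2)^d\widehat f_2\big\|_1\nonumber\\
&\leq c\,\tau^{4d}e^{-\Omega''^2\tau^2/2},
\end{align}
with $c$ independent of $\tau$ and $x$. Combining this bound with \eqref{eq:tempered} proves \eqref{eq:flat}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:track}]
Fix $0<\Omega<2\zeta_d$ in the continuous problem, and $\Omega=2\zeta_1$ in the finite one. Fix also $\Omega'\in(0,\Omega)$ and $a\in(0,1)$. Set
\beq
v^2=\frac{as^2}{1-a},\qquad\tau^2=as^2,\qquad\epsilon_0=e^{-\Omega'^2\tau^2/2}.
\eeq
Let $Q$ be the centered Gaussian density with covariance $(v^2+s^2)I$. Bayes' formula reads
\beq
\gamma_v(\theta)\gamma_s(y-\theta)=Q(y)\gamma_\tau(\theta-ay).
\label{eq:bayes}
\eeq

{\em Trajectories that avoid a point.} For $z\in\Theta$, let $\pi_{\Omega,z}$ be the translate of $\pi_\Omega$ by $z$. Draw the states independently from the law proportional to $\gamma_v(\theta)\pi_{\Omega,z}(d\theta)$ on $\{|\theta|\leq r\}$. In both problems these states belong to $\Theta$ and stay at distance at least $2\zeta_d/\Omega$ from $z$. By \eqref{eq:bayes}, the $\bm{y}_j$ are i.i.d. with density $R_z=Qu/\E_Q[u]$, where
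\beq
u(y)=\int_{|\theta|\leq r}\gamma_\tau(\theta-ay)\,\pi_{\Omega,z}(d\theta).
\eeq
Since $\log\E_Q[u]\leq\E_Q[u]-1$, we have
\beq
\KL(Q\|R_z)\leq\E_Q[u-1-\log u].
\label{eq:KLu}
\eeq
The following estimates hold for large $s$, uniformly in $z$.

Suppose that $|y|\leq r/2$. Then $|\theta|>r$ implies $|\theta-ay|\geq r/2$. Use the identity $\gamma_\tau(x)=2^{d/2}e^{-|x|^2/(4\tau^2)}\gamma_{\sqrt2\tau}(x)$ and \eqref{eq:flat}. They show that the restriction to $|\theta|\leq r$ removes at most $2^{d/2+1}e^{-r^2/(16\tau^2)}$ from the full integral. This is at most $\epsilon_0$, because $r/s^2\to\infty$. Hence $|u(y)-1|\leq2\epsilon_0$, and $u-1-\log u\leq(u-1)^2\leq4\epsilon_0^2$.

Suppose that $|y|>r/2$. Then $u(y)\leq2$ by \eqref{eq:flat}. For $|\theta|\leq r$ we have $|\theta-ay|\leq3|y|$, so that
\beq
u(y)\geq u(0)\,e^{-9|y|^2/(2\tau^2)}\geq\tfrac12e^{-9|y|^2/(2\tau^2)}.
\eeq
Thus $u-1-\log u\leq2+9|y|^2/(2\tau^2)$. By a Gaussian tail bound, this region contributes at most $c_2e^{-c_3r^2/s^2}$ to \eqref{eq:KLu}, where $c_2,c_3>0$ depend only on $a$ and $d$. This contribution is $o(\epsilon_0^2)$. Altogether,
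\beq
\sup_{z\in\Theta}\KL(Q\|R_z)\leq5e^{-a\Omega'^2s^2}.
\label{eq:KLsmall}
\eeq

{\em Forcing an error.} Consider a strategy with worst-case error at most $p$, and its opinion at time $T$. By sufficiency, the opinion is a randomized function of $\bm{y}_1,\ldots,\bm{y}_T$.

In the continuous problem, project the opinion onto the convex set $\Theta$; this cannot create an error. Cover $\Theta$ by $K=O(r^d)$ balls centered in $\Theta$, of a fixed radius smaller than $2\zeta_d/\Omega-1$. Let $\mathcal{E}_z$ be the event that the opinion lies in the ball centered at $z$. In the finite problem, let $K=|\Theta|$, and let $\mathcal{E}_z$ be the event that the opinion equals $z$.

In both cases, $\mathcal{E}_z$ is an error under the trajectories built for $z$. So it has probability at most $p$ under $R_z^{\otimes T}$. On the other hand, these $K$ events cover all outcomes, so one of them has probability $q\geq1/K$ under $Q^{\otimes T}$. For this $z$, data processing gives
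\beq
T\,\KL(Q\|R_z)\geq q\log\frac qp+(1-q)\log(1-q)\geq q\log\frac{q}{ep}.
\eeq
For large $r$ we have $eK\leq r^{d+1/2}\leq p^{-(d+1/2)/(d+1)}$. The right side is then at least $\log(1/p)/((2d+2)K)$. Using \eqref{eq:KLsmall}, we conclude that
\beq
T\geq\frac{e^{a\Omega'^2s^2}}{10(d+1)K}\log\frac1p.
\eeq
Here $\log K=o(s^2)$, and $a\Omega'^2$ can be taken arbitrarily close to $4\zeta_d^2$. This proves the lower bound, uniformly in $p$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Nedic} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' {\em IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' {\em IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ASL} V. Bordignon, V. Matta, and A. H. Sayed, ``Adaptive social learning,'' {\em IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:2004.02494.
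\bibitem{Hu} P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, ``Optimal aggregation strategies for social learning over graphs,'' arXiv:2203.07065.
\bibitem{Doubly} M. Carpentiero, V. Bordignon, V. Matta, and A. H. Sayed, ``Doubly adaptive social learning,'' arXiv:2504.17370.
\bibitem{Khammassi} M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, ``Fundamental social learning scaling law for tracking hidden Markov models,'' in {\em Proc. IEEE ICASSP}, 2025.
\bibitem{Limit} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479.
\bibitem{MNW} H. K. Mishra, M. Nussbaum, and M. M. Wilde, ``On the optimal error exponents for classical and quantum antidistinguishability,'' arXiv:2309.03723.
\bibitem{BHLP} F. G. S. L. Brand\~ao, A. W. Harrow, J. R. Lee, and Y. Peres, ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements,'' {\em IEEE Trans. Inf. Theory}, vol. 66, 2020.
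\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' arXiv:2011.04645.
\bibitem{GJN} A. Goldenshluger, A. Juditsky, and A. Nemirovski, ``Hypothesis testing by convex optimization,'' {\em Electron. J. Statist.}, vol. 9, 2015.
\bibitem{Lamport} L. Lamport, ``On interprocess communication,'' {\em Distrib. Comput.}, vol. 1, 1986.
\bibitem{Leang} C. C. Leang and D. H. Johnson, ``On the asymptotics of $M$-hypothesis Bayesian detection,'' {\em IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{Yakowitz} S. J. Yakowitz and J. D. Spragins, ``On the identifiability of finite mixtures,'' {\em Ann. Math. Statist.}, vol. 39, 1968.
\bibitem{Fan} J. Fan, ``On the optimal rates of convergence for nonparametric deconvolution problems,'' {\em Ann. Statist.}, vol. 19, 1991.
\bibitem{GIT} D. V. Gorbachev, V. I. Ivanov, and S. Yu. Tikhonov, ``Uncertainty principles for eventually constant sign bandlimited functions,'' {\em SIAM J. Math. Anal.}, vol. 52, 2020; arXiv:1904.11328.
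\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' {\em Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{LCCV} J. Liu, T. A. Courtade, P. W. Cuff, and S. Verd\'u, ``A forward-reverse Brascamp-Lieb inequality: Entropic duality and Gaussian optimality,'' {\em Entropy}, vol. 20, 2018.
\end{thebibliography}

\end{document}
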